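# Sequential Model Averaging Without a Stopping Rule: Exact Risk and the Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential model averaging (SMA) repeatedly fits the current residual by a BIC-weighted average of univariate regressions. We find the exact asymptotic cost of never stopping it in a sparse Gaussian linear model, when the BIC scores are divided by a temperature $T\ge1$. There are five sections. Section 1 gives this cost, which is $(3\pi^2/16)\sigma^2/\log^2(p/n)$ for the usual weights and polynomially small for $T>1$. Section 2 shows that SMA attains the best rate available to an interpolating estimator, $\sigma^2(s\log p/n+n/p)$, throughout the polynomial regime if and only if $T>2$. Section 3 describes the risk as the number of steps grows. The lemmas are collected in Section 4 and the theorems are proved in Section 5.

## Section 1: Exact Risk of SMA

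Let $\mathbf Y=\mathbf X\beta_0+\sigma\varepsilon\in\mathbb R^n$, where $\mathbf X$ has columns $\mathbf X_1,\dots,\mathbf X_p$. The SMA method of Lan et al. (2018) starts from $\mathbf Y_1=\mathbf Y$. At step $k$ it averages the null model and the $p$ univariate fits to the residual $\mathbf Y_k$. We use weights proportional to $\exp\{-\mathrm{BIC}/(2T)\}$. With $\widehat\rho_{kj}=\mathbf X_j^\top\mathbf Y_k/(\|\mathbf X_j\|\|\mathbf Y_k\|)$, this gives

$$\widehat w_{kj}=\frac{(1-\widehat\rho_{kj}^2)^{-n/(2T)}}{\sum_l(1-\widehat\rho_{kl}^2)^{-n/(2T)}+(\sqrt np)^{1/T}},\qquad \widehat\beta^K_j=\sum_{k=1}^K\widehat w_{kj}\frac{\mathbf X_j^\top\mathbf Y_k}{\|\mathbf X_j\|^2},$$

and $\mathbf Y_{K+1}=\mathbf Y-\mathbf X\widehat\beta^K$. The original method is $T=1$.

Resistance to overfitting is a main reason for averaging rather than selecting. Lan et al. show that a step changes little once the residual is nearly uncorrelated with the predictors. They prove consistency under an assumption on the weights, and observe that the out-of-sample $R^2$ levels off as $K$ grows. They give no rate. We determine how much is lost by continuing indefinitely, under the following conditions.

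**(C1)** The entries of $\mathbf X$ are independent $N(0,1)$. The error $\varepsilon$ is independent of $\mathbf X$, and $\|\varepsilon\|^2/n\to_p1$.

**(C2)** The vector $\beta_0$ has at most $s$ nonzero entries. For a fixed $\alpha\in(0,1)$, we have $n^{1+\alpha}\le p\le n^{1/\alpha}$, $1\le s\le n^{1-\alpha}$ and $\|\beta_0\|\le\sigma n^{1/\alpha}$.

Under (C1), $\|\widehat\beta^K-\beta_0\|^2$ is the excess out-of-sample prediction risk. No lower bound on the nonzero coefficients is imposed. Write $L=\log(p/n)$ and define

$$V_T=\begin{cases}\dfrac{3\pi^2}{16}\,L^{-2},&T=1,\\[2mm] c_T\,(n/p)^{T-1}L^{T-3/2},&1<T<2,\\[2mm] \dfrac13\sqrt{2/\pi}\;(n/p)L^{3/2},&T=2,\\[2mm] \Big\{\dfrac{(T-1)^2}{T(T-2)}\Big\}^{3/2}\,n/p,&T>2.\end{cases}$$

Here $c_T=2^{T-1}(T/\pi)^{1/2}(1-1/T)^{3T/2}I_T$, where

$$I_T=T\int_0^\infty\Lambda(x)^2x^{-T-1}dx,\qquad\Lambda(x)=\int_0^\infty\frac{xe^{-u}}{1+xu}\,du.$$

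**Theorem 1.** *Assume (C1)–(C2) and fix $T\ge1$. Let $K_0=\lceil C_0s\log n\rceil$, where $C_0$ is a large constant depending only on $\alpha$ and $T$. With probability tending to one, $\widehat\beta^K$ converges to a limit $\widehat\beta^\infty$ with $\mathbf X\widehat\beta^\infty=\mathbf Y$. Both $\|\widehat\beta^\infty-\beta_0\|$ and $\sup_{K\ge K_0}\|\widehat\beta^K-\beta_0\|$ equal*

$$\sigma V_T^{1/2}\{1+o_p(1)\}+O_p\Big(\sigma\sqrt{s\log p/n}\Big).$$

The four cases have a common source. An irrelevant predictor with standardized correlation $z$ receives weight roughly proportional to $e^{z^2/(2T)}$. For normal $z$, this variable has tail index $T$. The usual BIC weights sit exactly where its mean becomes infinite, and its variance is finite only for $T>2$.

Correlated designs and temperatures below one are not treated here.

## Section 2: Comparison of SMA versus Other Interpolating Methods

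Two lower bounds set the target. With Gaussian errors, the minimax squared error over $s$-sparse vectors has order $\sigma^2s\log(p/s)/n$ (Raskutti, Wainwright and Yu, 2011), and $\log(p/s)\asymp\log p$ under (C2). Every solution of $\mathbf Xb=\mathbf Y$ has squared error at least $\{1+o_p(1)\}\sigma^2n/p$ (Muthukumar et al., 2020). Hence no interpolating estimator can improve, uniformly in $\beta_0$, on the order of

$$\mathcal R_n=\sigma^2(s\log p/n+n/p).$$

**Theorem 2.** *Assume (C1)–(C2). If $T>2$, then $\sup_{K_0\le K\le\infty}\|\widehat\beta^K-\beta_0\|^2=O_p(\mathcal R_n)$. If $1\le T\le2$ and $s\log p=O(n^2/p)$, then $\|\widehat\beta^\infty-\beta_0\|^2/\mathcal R_n\to_p\infty$.*

A fixed choice such as $T=4$ is therefore rate optimal without a stopping rule and without knowledge of $s$ or $\sigma$. When $n/p$ dominates, its risk is asymptotically at most $(9/8)^{3/2}\approx1.19$ times that of the best interpolator chosen with knowledge of $\beta_0$. This factor tends to one as $T$ increases.

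Muthukumar et al. (2020) attain $\mathcal R_n$ by a two-stage construction, which fits a sparse estimator and then adds the minimum-norm interpolant of its residual. Later work sought this behavior from a single norm or a single iteration.

- The minimum $\ell_1$-norm interpolator has risk of order $\sigma^2/L$ (Wang, Donhauser and Yang, 2022). Su, Li and Liu (2026) report the same logarithmic order for $L_2$-boosting, the selection counterpart of SMA.
- For $s=1$, Donhauser et al. (2022) obtain polynomial rates for minimum $\ell_q$-norm interpolators. These are optimal up to logarithms for suitable $q$ and $p$.
- Zhou and Ge (2023) design a parametrization for which gradient descent reaches squared error $O\{\sigma^2s\log^4p\,(\log p/n+n/p)\}$. Their tuning depends on $\sigma$, and they require $s^4\lesssim n\lesssim p^{2/3}$ up to logarithms.

The last result is the closest to ours. Theorem 2 has no extra factor of $s$ or $\log p$, and it allows $s$ up to $n^{1-\alpha}$ and $p$ down to $n^{1+\alpha}$.

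Tempering model weights is an established idea. The value $T=2$ corresponds to the halved exponent that Leung and Barron (2006) use to obtain an oracle inequality for a single average.

## Section 3: Risk as the Number of Steps Grows

For $T>2$, the training error determines the cost of overfitting at every step.

**Theorem 3.** *Assume (C1)–(C2) and $T>2$. Uniformly over $K\ge K_0$,*

$$\|\widehat\beta^K-\beta_0\|=V_T^{1/2}\big\{\sigma-n^{-1/2}\|\mathbf Y_{K+1}\|+o_p(\sigma)\big\}+O_p\Big(\sigma\sqrt{s\log p/n}\Big).$$

For comparison, every vector $b$ satisfies $\|b-\beta_0\|\ge(\sigma\|\varepsilon\|-\|\mathbf Y-\mathbf Xb\|)/\|\mathbf X\|$, and $\|\mathbf X\|=\sqrt p\{1+o_p(1)\}$. This is the first term of Theorem 3 with $n/p$ in place of $V_T$. If $p\gtrsim n^2/(s\log p)$, every iterate after $K_0$ has the minimax rate among all estimators.

## Section 4: Useful Lemmas

Constants $c,C>0$ depend only on $\alpha$ and $T$, and $n$ is large. Put $\lambda=(\log p)^{1/2}$ and $\lambda_0=3\sqrt T\lambda$, so that $L\asymp\lambda^2$.

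**Normalization.** Let $X$ have columns $x_j=\mathbf X_j/\|\mathbf X_j\|$. Since SMA is scale equivariant, we rescale the response to $X\theta^*+e$, where the noise has $\|e\|^2=n$. Let $\theta_k$ be the coefficient vector before step $k$, and let $\Delta_k=\theta^*-\theta_k$. Uniformly in $K$,

$$\|\widehat\beta^K-\beta_0\|=\{1+o_p(1)\}\,\sigma n^{-1/2}\|\Delta_{K+1}\|.\tag{0.1}$$

Set $\zeta=X^\top e$, $A=X-e\zeta^\top/n$ and $H=X^\top X-I$. The $\zeta_j$ are independent and sub-Gaussian. Their density is $1+o(1)$ times the standard normal density, uniformly on $[-\lambda_0,\lambda_0]$. Given $(e,\zeta)$, the columns $a_j$ of $A$ are independent and uniform on spheres of radius $(1-\zeta_j^2/n)^{1/2}$ in $e^\perp$.

Write

$$r_k=e+X\Delta_k,\quad R_k=\|r_k\|/\sqrt n,\quad u_k=r_k/R_k,\quad g_k=X^\top r_k,\quad z_k=g_k/R_k.$$

Let $B(z)=(1-z^2/n)^{-n/(2T)}$, $F_k=\sum_jB(z_{kj})$ and $h_k=\{F_k+(\sqrt np)^{1/T}\}^{-1}\le1/p$. Then $\widehat w_{kj}=h_kB(z_{kj})$, and the increment $b_k=\theta_{k+1}-\theta_k$ has entries $\widehat w_{kj}g_{kj}$. As in Theorem 2 of Lan et al. (2018), the Cauchy–Schwarz inequality gives

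$$\|r_k\|^2-\|r_{k+1}\|^2\ge\sum_j\widehat w_{kj}g_{kj}^2.\tag{0.2}$$

**A scalar equation.** Let $\phi(z)=zB(z)$ for $|z|\le\lambda_0$, extended linearly with a continuous derivative. Then $\phi'$ is even and nondecreasing in $|z|$, and $\log\phi'$ is $C\lambda$-Lipschitz. Functions act on vectors coordinatewise. Define

$$\kappa=\frac pn(1-1/T)^{-3/2}\quad(T>1),\qquad\kappa=\frac{4}{3\sqrt\pi}\,\frac pn\,L^{3/2}\quad(T=1).$$

Let $\bar z(t)$ solve $\dot{\bar z}=-\phi(\bar z)$ with $\bar z(0)=\zeta$. Put

$$\xi_j=\phi'(\zeta_j),\qquad\bar D_j(t)=\phi'(\bar z_j(t)),\qquad\eta(t)=\int_0^te^{-\kappa t'}\phi(\bar z(t'))\,dt',\qquad\eta=\eta(\infty).$$

We write $\bar D$ for the diagonal matrix of the $\bar D_j$. Finally, let

$$\kappa_1(t)=\sum_j\bar D_j\|a_j\|^2/(n-1),\qquad\kappa_2(t)=\zeta^\top\phi(\bar z)/n.$$

Expectations and probabilities involving $\zeta_j$ are restricted to $|\zeta_j|\le\lambda_0$. By Lemma 1(a), this does not affect statements in probability.

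We need five lemmas. The first two contain the probabilistic estimates. The other three follow SMA as it fits the signal, spreads its weights, and fits the noise.

**Lemma 1.** *The following hold with probability tending to one.*

*(a) $\|\zeta\|_\infty\le\sqrt2\lambda$, $\sum_jB(\zeta_j)\le p\lambda^{3/2}$, $\max_{j,l}|H_{jl}|\le C\lambda n^{-1/2}$ and $XX^\top\succeq\{p/(2n)\}I$.*

*(b) For $|I|\le3s$, the singular values of $X_I$ lie in $[1/2,2]$, and $\|(Hv)_I\|\le C\lambda n^{-1/2}(\sqrt s\|v\|+\|v\|_1)$ for all $v$.*

*(c) For all $v$ and all diagonal $D\succeq0$,*

$$\|Xv\|\le2\|v\|+C\lambda n^{-1/2}\|v\|_1,\qquad\|v\|\le2\|Av\|+C\lambda n^{-1/2}\|v\|_1,$$

*and $\|XDX^\top\|\le C(\|D\|+\lambda^2\mathrm{tr}D/n)$.*

*(d) $R_k\to0$, and $\|\theta_l-\theta_k\|\le C\sqrt n\lambda R_k$ for all $l\ge k$.*

**Lemma 2.** *Let $0<t\le\lambda^2/\kappa$ and $m(t)=1+(\kappa t)^{-1/2}$.*

*(a) We have $\bar D_j\le C\min(\xi_j,1/t)$ when $|\zeta_j|\le\lambda_0$, and*

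$$\mathrm E\sum_j\xi_j\le Cn\kappa,\qquad\mathrm E\sum_j\bar D_j^2\le\frac{Cn\kappa^2m(t)^2}{\lambda^2},\qquad\mathrm E\sum_{j:\xi_j>\kappa}\bar D_j\le\frac{Cn\kappa\, m(t)}{\lambda^2}.$$

*(b) Uniformly in $t$, $\int_0^t(|\kappa_1-\kappa|+|\kappa_2-\kappa|)\le o_p(1)(1+\kappa t)$.*

*(c) $\|\eta\|=(nV_T)^{1/2}\{1+o(1)\}+O_p(\lambda)$. For $T>2$, also $\|\eta-\phi(\zeta)/\kappa\|=o_p\{(nV_T)^{1/2}\}$.*

*(d) There is a constant $M_0$ such that, with probability tending to one, every unit vector $d\perp e$ satisfies*

$$\sum_j\min(\xi_j,\kappa)(a_j^\top d)^2\le C\kappa,\qquad\sum_{j:\xi_j\le\kappa/\lambda}\xi_j\min\{(a_j^\top d)^2,M_0/n\}\ge0.9995\kappa.$$

**Lemma 3.** *Work on the event of Lemma 1, and let $K_1$ be the first $k$ with $F_k\le p\lambda^2$. Then $K_1<\infty$, and*

$$\|\Delta_k\|+s^{-1/2}\|\Delta_k\|_1\le C\sqrt s\lambda\qquad\text{for }\min(K_0,K_1)\le k\le K_1.$$

*Moreover, $B(z_{K_1j})\le2B(\zeta_j)$ for all but at most $3s$ indices $j$.*

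**Lemma 4.** *On the same event, there is a finite $K_2\ge K_1$ such that $\|\Delta_k\|+\|X\Delta_k\|\le C\sqrt s\lambda+o\{(nV_T)^{1/2}\}$ for $K_1\le k\le K_2$. Moreover, $F_k\le4p\lambda^2$ for all $k\ge K_2$, and $\sum_{k\ge K_2}\|u_{k+1}-u_k\|^2\le C\lambda^2$.*

**Lemma 5.** *There are random times $t_k\in[0,\infty]$, equal to $\infty$ for all large $k$, such that uniformly over $k\ge K_0$,*

$$R_k=e^{-\kappa t_k}+o_p(1),\qquad\|\theta_k-\theta^*-\eta(t_k)\|=O_p(\sqrt s\lambda)+o_p\{(nV_T)^{1/2}\}.$$

### Proof of Lemma 1

The first two claims of (a) follow from the normal tail, the bound $\mathrm EB(\zeta_j)\le C\lambda$ and Markov's inequality.

The singular values of a standard Gaussian $N\times l$ matrix lie within $C(\sqrt l+x)$ of $\sqrt N$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). This gives the bound on $XX^\top$. With a union bound, it also gives $\|H_{II}\|\le C\lambda(|I|/n)^{1/2}$ for all $|I|\le n/\lambda^2$, which completes (a).

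Following Candès, Romberg and Tao (2006), sort $v$ by magnitude and cut it into blocks of $l$ entries. The norms of all blocks after the first sum to at most $\|v\|_1/\sqrt l$. Taking $l=s$ proves (b). Taking $l=\lfloor cn/\lambda^2\rfloor$ proves the first two claims of (c), because $\|(X-A)v\|\le C\lambda n^{-1/2}\|v\|_1$. The third follows by applying the first to $D^{1/2}v$.

For (d), the weights increase with $z_{kj}^2$, so the weighted mean of $z_{kj}^2$ is at least $\|z_k\|^2/p\ge1/2$. Also $\sum_j\widehat w_{kj}\ge1/(1+\sqrt n)$. Hence (0.2) gives $R_k\to0$, and

$$\|b_k\|_1\le\sqrt2R_k\sum_j\widehat w_{kj}z_{kj}^2\le3n(R_k-R_{k+1}).$$

Thus $\|\theta_l-\theta_k\|_1\le3nR_k$, while $\|A(\theta_l-\theta_k)\|\le2\sqrt nR_k$. Now apply (c). ∎

### Proof of Lemma 2

Uniformly on $|z|\le\lambda_0$, we have $B(z)\sim e^{z^2/(2T)}$ and $\phi'(z)\sim(1+z^2/T)B(z)$. The normal tail gives

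$$P(\xi_j>x)\sim(\pi T\log x)^{-1/2}(2x^{-1}\log x)^T,\qquad\kappa^{1/2}\le x\le p^2.\tag{0.3}$$

For larger $x$, the right side remains an upper bound up to a constant. It follows that

$$pP(\xi_j>x)\le Cn\kappa/(\lambda^2x),\qquad x\ge\kappa^{1/2}.\tag{0.4}$$

Direct integration gives $p\mathrm E\xi_j\le Cn\kappa$ and, whenever $\log x\sim L$,

$$p\mathrm E(\xi_j;\xi_j\le x)\sim p\mathrm E\{\zeta_j\phi(\zeta_j);\xi_j\le x\}\sim n\kappa.\tag{0.5}$$

Indeed, both expectations tend to $(1-1/T)^{-3/2}$ if $T>1$. If $T=1$, both are asymptotic to $\sqrt{2/\pi}\int_0^{\sqrt{2L}}z^2dz$.

Next, $(1/\bar D_j)'=(\phi\phi''/\phi'^2)(\bar z_j)$. This ratio is nonnegative and bounded, and it tends to one as $|\bar z_j|\to\infty$. If $\xi_j\le\kappa^{1/2}$, then $t\xi_j=o(1)$. Otherwise $\bar D_j\ge c\kappa^{1/2}$, so $|\bar z_j|\asymp\lambda$. In both cases, uniformly,

$$\bar D_j(t)\sim\xi_j/(1+t\xi_j).\tag{0.6}$$

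*Part (a).* Use (0.6) and integrate the tail bound (0.4). In the second moment, the range $\xi_j\le\kappa^{1/2}$ contributes at most $Cn\kappa^{3/2}$.

*Part (b).* Both $\kappa_1$ and $\kappa_2$ decrease in $t$ and are $O_p(\kappa)$ at zero. It therefore suffices to show $\kappa_i(t)/\kappa\to_p1$ at $t=1/(\lambda\kappa)$ and $t=\lambda^2/\kappa$.

The quantities $\bar D_j$ and $\zeta_j\phi(\bar z_j)$ are at most their initial values and at most $C/t$. They are asymptotic to their initial values when $\xi_j\le1/(\lambda t)$. Hence (0.4) and (0.5) give $\mathrm E\kappa_i\sim\kappa$. The variances are at most $C\lambda\kappa^2/n$.

*Part (c).* Since $|\phi(\bar z_j)|$ decreases, times beyond $\lambda/\kappa$ contribute a vanishing fraction of $\eta_j$. Also $|\eta_j|\le|\phi(\zeta_j)|/\kappa$, with asymptotic equality when $\xi_j=o(\kappa)$. Using (0.6) and $\phi/\phi'\sim T/z$ for large $|z|$, we obtain

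$$|\eta_j|\le C\lambda^{-1}\Lambda(\xi_j/\kappa)\quad(\xi_j\ge\kappa^{1/2}),\qquad|\eta_j|\sim\{T/(2L)\}^{1/2}\Lambda(\xi_j/\kappa)\quad(\xi_j\asymp\kappa).$$

Note that $\Lambda(x)\le\log(1+x)$. There are three cases.

If $T>2$, dominated convergence gives $\mathrm E\{\kappa\eta_j-\phi(\zeta_j)\}^2\to0$ and $\kappa^2\mathrm E\eta_j^2\to(1-2/T)^{-3/2}$.

If $T=2$, the range $\xi_j\le\kappa$ contributes $\{1+o(1)\}\sqrt{2/\pi}\,(4L)^{3/2}/3$ to $\kappa^2\mathrm E\eta_j^2$. By (0.3), the rest contributes $O(\lambda)$.

If $1\le T<2$, the range $\xi_j\le\kappa^{1/2}$ contributes at most $\lambda^C\kappa^{-1-T/2}$ to $\mathrm E\eta_j^2$, which is negligible. On the rest, (0.3) and dominated convergence give

$$\mathrm E\eta_j^2\sim\frac T{2L}(\pi TL)^{-1/2}(2L/\kappa)^TI_T.$$

For $T=1$, integrating first in $x$ yields

$$I_1=\int_0^\infty\!\!\int_0^\infty e^{-u-u'}\frac{\log(u/u')}{u-u'}\,du\,du'=\int_0^1\frac1w\log\frac{1+w}{1-w}\,dw=\frac{\pi^2}4.$$

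Substituting $\kappa$ gives $p\mathrm E\eta_j^2\sim nV_T$ in every case. Since $|\eta_j|\le\lambda_0$, the variance of $\|\eta\|^2$ is at most $C\lambda^2nV_T$. Part (c) follows.

*Part (d).* By (a), (0.5) and Chebyshev's inequality, we may assume that $\sum_j\min(\xi_j,\kappa)\le Cn\kappa$ and $\sum_{\xi_j\le\kappa/\lambda}\xi_j\sim n\kappa$. Condition on $(e,\zeta)$. The variables $n(a_j^\top d)^2$ are independent and uniformly subexponential. Bernstein's inequality and a $1/4$-net give the upper bound.

For large $M_0$, the second sum has mean at least $0.9999\kappa$. By Hoeffding's inequality, it falls below $0.9998\kappa$ with probability at most $e^{-cn\lambda}$. By the upper bound, its square root is $C\sqrt\kappa$-Lipschitz in $d$. A net of size $e^{Cn}$ finishes the proof. ∎

### Proof of Lemma 3

Put $\mu_k=\max(\|g_k\|_\infty,\lambda)$, which is at most $n^C$ by (0.2) and (C2). Note that $g_k=\zeta+\Delta_k+H\Delta_k$. Let $J_0$ consist of the support of $\theta^*$ and the indices of the $s$ largest $|\zeta_j|$. Define

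$$J_k=J_0\cup\{j:|(H\Delta_i)_j|>n^{-\alpha/4}\mu_i\text{ for some }i\le k\},\qquad W_k=\sum_{j\in J_k}\widehat w_{kj}.$$

Let $\tau_k=4\lambda^{-1/2}$ if $\mu_k\le\lambda^{3/2}$, and $\tau_k=\exp(-\lambda^{5/2})$ otherwise. We show by induction that $|J_k|\le3s$ for $k\le K_1$, and that for $k<K_1$,

$$\sum_{j\notin J_k}\widehat w_{kj}\le\tau_kW_k,\qquad\max_{j\notin J_k}\widehat w_{kj}\le\frac{\tau_kW_k}s,\qquad\sum_{j\in J_k}\widehat w_{kj}g_{kj}^2\ge cW_k\mu_k^2.\tag{0.7}$$

Fix a finite $K\le K_1$ and assume these claims for all $k<K$.

**STEP I.** We first bound the length of the path. Let $J=J_{K-1}$, and let $U_k$ be the norm of the projection of $r_k$ onto the span of $X_J$. Then $U_k\le4\sqrt s\mu_k$.

As in (0.2), the part of $b_k$ supported on $J_k$ lowers $U_k^2$ by at least $cW_k\mu_k^2$. The remaining part has $\ell_1$ norm at most $\tau_kW_k\mu_k$ and $\ell_2$ norm at most $\tau_kW_k\mu_k/\sqrt s$. Since $\tau_k=o(1)$, Lemma 1(c) gives

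$$U_{k+1}\le U_k-cW_k\mu_k/\sqrt s,\qquad\sum_{k=i}^{K-1}\|b_k\|_1\le2\sum_{k=i}^{K-1}W_k\mu_k\le Cs\mu_i.\tag{0.8}$$

Apply this from $i=1$, and also from the first $i$ with $\mu_i\le\lambda^{3/2}$. We obtain $\sum_{k<K}\tau_kW_k\mu_k\le Cs\lambda$. Thus the part of $\Delta_k$ outside $J$ has $\ell_1$ norm at most $Cs\lambda$ and $\ell_2$ norm at most $C\sqrt s\lambda$.

On $J$, use $\Delta_k=g_k-\zeta-H\Delta_k$, the bound $\|(g_k)_J\|\le2U_k$ and Lemma 1(b). Since $U_k$ decreases,

$$\|\Delta_k\|+s^{-1/2}\|\Delta_k\|_1\le C\sqrt s\,\min_{i\le k}\mu_i,\qquad k\le K.\tag{0.9}$$

**STEP II.** We bound $|J_K|$ by the dyadic argument of Rademacher and Menshov. Suppose that $I\subset J_K\setminus J_0$ has $s$ elements, and put $\delta=\lambda\sqrt{s/n}$.

Fix a dyadic number $\mu$, and let $\mathcal K=\{k\le K:\mu\le\mu_k<2\mu\}$. Take $k,l\in\mathcal K$, let $v=\Delta_k-\Delta_l$, and let $\ell$ be the $\ell_1$ length of the path between them. By (0.8), $\ell\le Cs\mu$. Also $\|Xv\|^2=v^\top(g_k-g_l)\le4\mu\ell$. Lemma 1(b) and (c) then give

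$$\|(Hv)_I\|\le C\delta\sqrt{\mu\ell}.$$

At level $i=0,\dots,\lceil\log_2s\rceil$, cut the path spanned by $\mathcal K$ into $2^i$ pieces of equal $\ell_1$ length. Represent each piece by its first element of $\mathcal K$, if it has one. There are at most $2^i$ differences $v$ between representatives and their parents. Hence the coordinatewise maximum of $|Hv|$ over this level has $\ell_2(I)$ norm at most $C\delta\sqrt s\mu$.

The same bound holds at the root, by (0.9). It also holds within the finest pieces, where each coordinate is at most $C\delta\mu$. Summing over levels gives

$$\sum_{j\in I}\max_{k\in\mathcal K}(H\Delta_k)_j^2/\mu^2\le C\delta^2s\log^2n.$$

There are $O(\log n)$ values of $\mu$. The definition of $J_K$ therefore implies $n^{-\alpha/2}\le C\delta^2\log^3n$, which contradicts $s\le n^{1-\alpha}$. Hence $|J_K|\le3s$.

**STEP III.** We verify (0.7) at $K$. For $j\notin J_K$,

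$$\zeta_j+\Delta_{k+1,j}=(1-\widehat w_{kj})(\zeta_j+\Delta_{kj})-\widehat w_{kj}(H\Delta_k)_j.$$

By (0.7) and Step I, $\sum_{k<K}\widehat w_{kj}\mu_k\le C\lambda$. Together with (0.9), this gives

$$|g_{Kj}|\le|\zeta_j|+Cn^{-\alpha/4}\mu_K\quad(j\notin J_K),\qquad|R_K-1|\le C\sqrt{s/n}\,\mu_K.\tag{0.10}$$

Let $K<K_1$ and $B_*=\max_jB(z_{Kj})$. We use $B(z/2)\le B(z)^{1/4}$.

If $\mu_K>\lambda^{3/2}$, then (0.10) gives $B_*\ge e^{c\lambda^3}$. The indices with $|g_{Kj}|\le\mu_K/2$ include all those outside $J_K$. Their total weight is at most $pB_*^{-3/4}$ times the largest weight, and (0.7) follows.

If $\mu_K\le\lambda^{3/2}$, then (0.10) gives $B(z_{Kj})\le2B(\zeta_j)$ outside $J_K$. Since $F_K>p\lambda^2$, Lemma 1(a) and the choice of $J_0$ give the first two bounds of (0.7). For the third there are two cases.

- If $B_*>p^2$, the indices with $|z_{Kj}|\le\|z_K\|_\infty/2$ carry a vanishing share of $W_K$.
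- If $B_*\le p^2$, then $\mu_K\le C\lambda$. Indices in $J_K$ with $B(z_{Kj})\le p/s$ contribute at most $3p=o(F_K)$, and the others have $|g_{Kj}|\ge c\lambda$.

The constants of Steps I and II enter Step III only through vanishing terms, so the induction closes.

**STEP IV.** For $k<K_1$ we have $W_k\ge c/\sqrt n$, so (0.8) shows that $K_1<\infty$. At $K_1$ we have $\|z_{K_1}\|_\infty\le C\lambda$. Then (0.10) gives $\mu_{K_1}\le C\lambda$ and the last claim of the lemma.

Finally, suppose that $k<K_1$ and $\mu_k>C_1\lambda$ for a large constant $C_1$. Then $B_*\ge p^2$ at step $k$, so $W_k\ge1/4$. By (0.8), $U_{k+1}\le(1-c/s)U_k$ and $U_k\ge c/\sqrt s$. As $U_1\le n^C$, there are at most $Cs\log n$ such steps. Now apply (0.9). ∎

### Proof of Lemma 4

Whenever $F_k\le4p\lambda^2$, we have $\|z_k\|_\infty\le2\sqrt T\lambda$ and $0\le R_k/R_{k+1}-1\le Ch_kp\lambda^4/n$. Lemma 1(a) then gives, uniformly in $j$,

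$$z_{k+1,j}=(1-\widehat w_{kj})z_{kj}+O(h_kp\lambda^4n^{-1/2}).\tag{0.11}$$

Let $K_2$ be the first $k$ with $\sum_{i=K_1}^{k-1}h_i\ge\lambda^5/p$. By induction, $|z_{kj}|\le|z_{K_1j}|+o(1/\lambda)$ and $F_k\le2p\lambda^2$ up to $K_2$.

If $B(z_{kj})\ge p\lambda^{-4}$, then (0.11) lowers $|z_{kj}|$ by at least $ch_kp\lambda^{-3}$. Otherwise $B(z_{k+1,j})\le2p\lambda^{-4}$. Consequently $\max_jB(z_{kj})\le2p\lambda^{-4}$ at $k=K_2$, and this persists while $F_k\le4p\lambda^2$.

For $K_1\le k\le K_2$, the vector $v=\theta_k-\theta_{K_1}$ has $\|v\|_1\le C\lambda^8$. Since $v=g_{K_1}-g_k-Hv$, also $\|v\|_\infty\le C\lambda$. Outside the $3s$ exceptional indices of Lemma 3, $B(z_{kj})\le Cp^{1/T}$, so $|v_j|\le C\lambda^6p^{1/T-1}$. Therefore

$$\|v\|^2\le Cs\lambda^2+C\lambda^{14}p^{1/T-1}.$$

The last term is $o(1)$ for $T>1$ and $o(nV_T)$ for $T=1$. With Lemmas 1(c) and 3, this proves the first claim.

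For $k\ge K_2$, we use the potential

$$\Psi(u)=\sum_j\psi(x_j^\top u),\qquad\psi(z)=\frac{nT}{n-2T}(1-z^2/n)B(z).$$

On $[-\lambda_0,\lambda_0]$ we have $\psi'=\phi$ and $\psi\sim TB$. Let $G$ be the component of $X\phi(z_k)$ orthogonal to $u_k$, and let $h'=h_k/\{1-h_kz_k^\top\phi(z_k)/n\}\sim h_k$. Then $u_{k+1}$ is obtained by shrinking $u_k-h'G$ to length $\sqrt n$.

Along the segment from $u_k$ to $u_k-h'G$, each $x_j^\top u$ moves by $o(1/\lambda)$. By Lemma 1(c), on this segment $h'\|\nabla^2\Psi\|\le C\lambda^2(\lambda^{-4}+\lambda^2/n)=o(1)$. Shrinking lowers $\Psi$, so

$$\Psi(u_k)-\Psi(u_{k+1})\ge h'\|G\|^2/2\ge cp\|u_{k+1}-u_k\|^2.$$

Thus $F_{k+1}\le\{1+o(1)\}F_{K_2}\le4p\lambda^2$, and the argument continues for all $k$. Summation gives the last claim. ∎

### Proof of Lemma 5

Set $t_k=0$ for $k\le K_2$. Lemmas 3 and 4 cover these steps. Put

$$\omega^2=V_T+s\lambda^2/n,\qquad t^*=2\kappa^{-1}\log(1/\omega).$$

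Then $n^{-1/2}\le\omega\le C\lambda^{-2}$ and $t^*\le\lambda^2/\kappa$.

**STEP I.** We rewrite the iteration as an Euler scheme. For $k\ge K_2$, write $r_k=S_k(e+y_k)$ with $y_k\perp e$, and define

$$\nu_k=(1+\|y_k\|^2/n)^{1/2},\quad f_k=\nu_k\phi\{(\zeta+A^\top y_k)/\nu_k\},\quad\kappa_k^*=\zeta^\top f_k/n,\quad h_k^*=\frac{h_k}{1-h_k\kappa_k^*}.$$

The SMA update is exactly

$$S_k=(1+h_k^*\kappa_k^*)S_{k+1},\qquad y_{k+1}=y_k+h_k^*(\kappa_k^*y_k-Af_k),\qquad b_k=h_k^*S_{k+1}f_k.\tag{0.12}$$

Let $t_{k+1}=t_k+h_k^*$. We work up to the earlier of $t^*$ and the first $t_k$ with $\|y_k\|>\sqrt n\omega^{0.9}$. All integrals below are over this range or an initial part of it.

In this range, $|h_k\kappa_k^*|\le C\lambda^2/n$ and $n^{-C}\le h_k^*\le2/p$. The map $u_k\mapsto y_k$ is $C$-Lipschitz there, so Lemma 4 gives $\sum_k\|y_{k+1}-y_k\|^2\le C\lambda^2$. Also $S_{K_2}=1+o(1)$.

On $[t_k,t_{k+1})$, let $y,\nu,f,\kappa^*$ take their $k$-th values, and let $S=S_{k+1}$. Write $\dot y=\kappa^*y-Af$ for the slope of the linear interpolant of the $y_k$.

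**STEP II.** We introduce a comparison path. Define

$$v=\zeta-\bar z,\qquad\bar y=-Av,\qquad d=y-\bar y,\qquad\chi=v-A^\top Av.$$

Then $\dot{\bar y}=-A\phi(\bar z)$ and $\zeta+A^\top y=\bar z+\chi+A^\top d$.

Each $|v_j(t)|$ is concave and increasing, so $|v_j(t)|\le3(1+\kappa t)|\eta_j|$. Given $(e,\zeta)$, we have $\|Av(t)\|\le C\|v(t)\|$ with probability $1-e^{-cn}$ for each $t$. Both $v$ and $Av$ are $n^C$-Lipschitz in $t$. A polynomial grid and Lemma 2(c) therefore give, uniformly on $[0,t^*]$,

$$\|v\|+\|\bar y\|\le O_p(\sqrt n\omega)(1+\kappa t)=o_p(\sqrt n\omega^{0.9}).\tag{0.13}$$

Define $\varrho$ by $\nu\phi\{(\bar z+\chi)/\nu\}=\phi(\bar z)+\bar D(\chi+\varrho)$. Then

$$f=\phi(\bar z)+\bar D(\chi+\varrho)+q,\qquad q_j=D_j\,a_j^\top d,\tag{0.14}$$

where $D_j>0$ is the average of $\phi'(x/\nu)$ over $x$ between $\zeta_j+a_j^\top\bar y$ and $\zeta_j+a_j^\top y$. Put $\mathcal D=d^\top Aq=\sum_jD_j(a_j^\top d)^2$.

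The Lipschitz bound on $\log\phi'$ and the inequality $|\nu\phi(x/\nu)-\phi(x)|\le(\nu-1)|x|\phi'(x)$ give

$$|\varrho_j|\le\bar\varrho_j:=C\lambda(\chi_j^2+\omega^{1.8})e^{C\lambda|\chi_j|},\qquad D_j\le\bar D_je^{C\lambda(|\chi_j|+|a_j^\top d|)}.$$

Now $\chi_j=v_j\zeta_j^2/n-\sum_{l\ne j}v_la_j^\top a_l$. Given $(e,\zeta)$, its sub-Gaussian norm is at most $C\|v\|/\sqrt n$. By (0.13), $\bar\varrho_j$ has conditional $L^2$ norm at most $C\lambda\omega^{1.8}\le C\omega^{1.3}$. Neither $\chi$ nor $\bar\varrho$ involves the SMA iterates.

**STEP III.** We bound the error terms. With $m_j=\|a_j\|^2/(n-1)$,

$$A\bar D\chi-\kappa_1\bar y=\sum_j\bar D_jv_j(\zeta_j^2/n+m_j)a_j-\sum_{j\ne l}\bar D_jv_l(a_ja_j^\top-m_jI)a_l.$$

The $(j,l)$ term is odd in $a_l$, and even and centered in $a_j$. These terms are therefore conditionally orthogonal. The displayed vector thus has conditional second moment at most $Cn^{-1}\|v\|^2\sum_j\bar D_j^2$.

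By Lemma 2(a) and (d), $\|A\bar DA^\top\|\le C\kappa m(t)^2$. Hence $\|A\bar D\varrho\|^2\le C\kappa m(t)^2\sum_j\xi_j\bar\varrho_j^2$. Define

$$\Gamma=\|A\bar D\chi-\kappa_1\bar y\|+\|A\bar D\varrho\|+\|\bar D(\chi+\varrho)\|.$$

These bounds, Lemma 2(a), (0.13) and Markov's inequality give

$$\int e^{-\kappa t/100}\,\Gamma\,dt=O_p\{\sqrt n(\omega/\lambda+\omega^{1.3})\}=o_p(\sqrt n\omega).\tag{0.15}$$

Split $q=q'+q''$, where $q'$ keeps the indices with $\xi_j\le\kappa$, $\lambda|\chi_j|\le1$ and $\lambda|a_j^\top d|\le1$. On these indices $D_j\le C\min(\xi_j,\kappa)$. The indices with $\lambda|a_j^\top d|>1$ contribute at most $\lambda\mathcal D$ to $\|q\|_1$. Lemma 2(d) and the Cauchy–Schwarz inequality yield

$$\|q'\|+\|Aq'\|\le C\sqrt{\kappa\mathcal D},\qquad\|q''\|_1\le\lambda\mathcal D+\sqrt{N\mathcal D},\tag{0.16}$$

where $N=C\sum_j\bar D_je^{C\lambda|\chi_j|}\,1\{\xi_j>\kappa\text{ or }\lambda|\chi_j|>1\}$.

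The conditional probability of $\lambda|\chi_j|>1$ is at most $2\exp(-c\lambda^{-2}\omega^{-1.8})\le\lambda^{-4}$. By Lemma 2(a),

$$\int e^{-\kappa t/2}N\,dt=O_p(n/\lambda^2),\qquad\int N\,dt=O_p\{n\log(1/\omega)\}.\tag{0.17}$$

Finally, (0.14) gives $|\kappa^*-\kappa_2|\le C\lambda n^{-1}\{\|\bar D(\chi+\varrho)\|_1+\|q\|_1\}$. We also have $\|q'\|_1^2\le C\mathcal D\sum_j\xi_j$ and $\lambda^2\le C/\omega$. The arithmetic–geometric mean inequality then gives

$$|\kappa^*-\kappa_2|\le\frac{C\lambda}n\sum_j\xi_j(|\chi_j|+\bar\varrho_j)+\frac{C\omega^{1/4}}n\Big(N+\sum_j\xi_j\Big)+\frac{C\mathcal D}{n\omega^{5/4}}.$$

The first two terms have integral $O_p\{\omega^{1/4}\log(1/\omega)\}=o_p(1)$. By Lemma 2(b), there is a function $\gamma\ge0$ such that, uniformly in $t$,

$$|\kappa^*-\kappa|+|\kappa_1-\kappa|\le\gamma+\frac{C\mathcal D}{n\omega^{5/4}},\qquad\int_0^t\gamma\le o_p(1)(1+\kappa t).\tag{0.18}$$

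**STEP IV.** We show that $d$ stays small. Among the indices with $\xi_j\le\kappa/\lambda$, discard those with $|a_j^\top y|+|a_j^\top\bar y|>\lambda^{-5/4}$. By the upper bound in Lemma 2(d), the discarded $\xi_j$ sum to at most $Cn\kappa\lambda^{5/2}\omega^{1.8}=o(n\kappa)$. On the remaining indices, $D_j\ge\{1-o(1)\}\xi_j$. The lower bound in Lemma 2(d) now gives

$$\mathcal D\ge0.999\,\kappa\|d\|^2.$$

By (0.14),

$$\dot y-\dot{\bar y}=\kappa^*d+(\kappa^*-\kappa_1)\bar y-Aq+\Xi,\qquad\|\Xi\|\le\Gamma.\tag{0.19}$$

Take the inner product with $2d$. Since $\|d\|$ and $\|\bar y\|$ are at most $2\sqrt n\omega^{0.9}$, the term in (0.18) containing $\mathcal D$ contributes $o(\mathcal D)$. Therefore

$$2d^\top(\dot y-\dot{\bar y})\le(0.02\kappa+2\gamma)\|d\|^2+2\|d\|(\gamma\|\bar y\|+\Gamma)-0.005\mathcal D.\tag{0.20}$$

Define

$$\mathcal E=\|d(0)\|+\lambda+\Big(p^{-1}\int\|\dot{\bar y}\|^2dt\Big)^{1/2}+\int e^{-\kappa t/100}(\gamma\|\bar y\|+\Gamma)\,dt.$$

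The conditional mean of $\int_0^{t^*}\|\dot{\bar y}\|^2$ is at most $\int_0^{t^*}\|\phi(\bar z)\|^2\le\sum_j\psi(\zeta_j)\le Cp\lambda^2$. With Lemma 4, (0.13), (0.15) and (0.18), this shows that

$$\mathcal E=O_p(\sqrt s\lambda)+o_p(\sqrt n\omega).$$

To integrate (0.20), replace $y$ on its left side by the linear interpolant. This changes the integral by at most

$$2\sum_k\|y_{k+1}-y_k\|\Big(\|y_{k+1}-y_k\|+\int_{t_k}^{t_{k+1}}\|\dot{\bar y}\|\,dt\Big)\le C\mathcal E^2,$$

and it changes $d(t)$ by at most $C\lambda$. With $M(t)=\sup_{t'\le t}\|d(t')\|$, we obtain

$$\|d(t)\|^2+0.005\int_0^t\mathcal D\le C\mathcal E^2+C\mathcal Ee^{\kappa t/100}M(t)+\int_0^t(0.02\kappa+2\gamma)M^2.$$

Hence $M(t)^2\le C\mathcal E^2e^{0.02\kappa t}+\int_0^t(0.04\kappa+4\gamma)M^2$. Gronwall's inequality and (0.18) give, with probability tending to one,

$$M(t)^2+\int_0^t\mathcal D\le C\mathcal E^2e^{0.08\kappa t}.\tag{0.21}$$

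For $t\le t^*$, this gives $M(t)=O_p(\sqrt n\omega^{0.92})$. In view of (0.13) and $\|y_{k+1}-y_k\|\le C\lambda$, the threshold $\sqrt n\omega^{0.9}$ is not crossed. All the estimates therefore hold up to $t^*$.

By (0.18) and (0.21), $\int_0^t(|\kappa^*-\kappa|+|\kappa_1-\kappa|)\le o_p(1)(1+\kappa t)$. Then (0.12) gives, uniformly,

$$S(t)=e^{-\kappa t+o_p(1)(1+\kappa t)},\qquad|S(t)-e^{-\kappa t}|\le o_p(1)e^{-\kappa t/2}.\tag{0.22}$$

**STEP V.** We return to the coefficients. Fix $k$ with $t_k\le t^*$. The integrals in this step run over $[0,t_k]$, and all bounds are uniform in $k$. By (0.12) and (0.14),

$$\theta_k-\theta_{K_2}=\int S\phi(\bar z)+\int S\bar D(\chi+\varrho)+Q'+Q'',\qquad Q'=\int Sq',\quad Q''=\int Sq''.$$

Since $|\phi(\bar z_j)|$ decreases, $\int e^{-\kappa t/2}|\phi(\bar z_j)|\,dt\le2|\eta_j|$. By (0.22), the first integral is within $o_p(\|\eta\|)$ of $\eta(t_k)$. The second has norm $o_p(\sqrt n\omega)$ by (0.15).

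From (0.21) and (0.22), $\int S\mathcal D\le C\mathcal E^2$. Thus (0.16) and (0.17) give

$$\|Q'\|+\|AQ'\|\le C\mathcal E,\qquad\lambda n^{-1/2}\|Q''\|_1\le O_p(\mathcal E)+C\lambda^2n^{-1/2}\mathcal E^2=O_p(\mathcal E).$$

Summation by parts, using $S_i-S_{i+1}=h_i^*\kappa_i^*S_{i+1}$, gives

$$\Big\|\int S(\dot y-\dot{\bar y})\Big\|\le S_{K_2}\|d(0)\|+S_kM(t_k)+\int S|\kappa^*|M\le C\mathcal E.$$

Multiplying (0.19) by $S$ and integrating, we obtain $\|A(Q'+Q'')\|\le C\mathcal E+o_p(\sqrt n\omega)$. The same bound then holds for $\|AQ''\|$, and Lemma 1(c) yields $\|Q''\|=O_p(\mathcal E)+o_p(\sqrt n\omega)$. Together with Lemma 4 and $R_k=S_k\nu_k$, this proves the lemma when $t_k\le t^*$.

At the last such $k$, (0.22) gives $R_k=\omega^{2+o_p(1)}$. By Lemma 1(d), every later iterate lies within $C\sqrt n\lambda R_k=o_p(\sqrt n\omega)$ of $\theta_k$. Also $\|\eta-\eta(t_k)\|\le e^{-\kappa t_k}\|\eta\|$. Setting all later times equal to $\infty$ completes the proof. ∎

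## Section 5: Proofs of Theorems 1–3

**Proof of Theorem 1:** Lemma 1(d) shows that $\theta_k$ is a Cauchy sequence whose residual tends to zero. Each $|\eta_j(t)|$ increases in $t$, so $\|\eta(t_k)\|\le\|\eta\|$, with equality for large $k$. By Lemma 5, both $\lim_k\|\Delta_k\|$ and $\sup_{k>K_0}\|\Delta_k\|$ equal

$$\|\eta\|+O_p(\sqrt s\lambda)+o_p\{(nV_T)^{1/2}\}.$$

The result follows from Lemma 2(c) and (0.1). ∎

**Proof of Theorem 2:** If $T>2$, then $V_T=O(n/p)$, and Theorem 1 gives the upper bound. If $1\le T\le2$, then $V_T/(n/p)\to\infty$. When also $s\log p=O(n^2/p)$, we have $\mathcal R_n\asymp\sigma^2n/p$, and the first term in Theorem 1 dominates the second. Hence $\|\widehat\beta^\infty-\beta_0\|^2/\mathcal R_n\to_p\infty$. ∎

**Proof of Theorem 3:** The difference $\phi(\zeta_j)-\phi(\bar z_j(t))$ has a fixed sign in $t$. Therefore, for all $t\in[0,\infty]$,

$$\big|\eta_j(t)-(1-e^{-\kappa t})\phi(\zeta_j)/\kappa\big|\le\big|\eta_j-\phi(\zeta_j)/\kappa\big|.$$

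By Lemma 2(c), uniformly in $t$,

$$\|\eta(t)\|=\{1-e^{-\kappa t}+o_p(1)\}(nV_T)^{1/2}+O_p(\lambda).$$

Lemma 5 allows us to replace $\|\eta(t_k)\|$ by $\|\Delta_k\|$ and $e^{-\kappa t_k}$ by $R_k$, within the stated errors. Finally, $n^{-1/2}\|\mathbf Y_k\|=\sigma R_k\{1+o_p(1)\}$, and (0.1) gives the result. ∎
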